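# Gaussian-Restricted Wasserstein–Fisher–Rao Geometry: Exact Geodesics, Hidden Convexity, and Unique Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein–Fisher–Rao metric restricted to Gaussian measures, whose shape part is the parallel sum of the Bures–Wasserstein and Fisher–Rao metrics. We identify the shape space with a quotient of a homogeneous space of $\mathbb R^{2d}\rtimes O(d,d)$. This determines the metric completion and gives a hyperbolic Procrustes formula for the distance between covariances. It also integrates the geodesic equation in every dimension, by one matrix exponential when the mean is fixed and by a periodic Toda lattice when it moves. For Gaussians with a common mean, and for all univariate Gaussians, the squared shape distance is jointly convex along Fisher–Rao geodesics after a shift of the covariances. Geodesics and shape barycenters are therefore unique at every penalty. For arbitrary means, we obtain a dimension-free uniqueness radius. Finally, chains of closed-form KL-unbalanced transport costs give a geodesically convex program that approximates the covariance distance with an explicit error.

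## 1. Introduction

Gaussian measures carry two classical geometries. The Bures–Wasserstein (BW) metric has explicit geodesics, a Procrustes distance formula, a known completion and unique barycenters [AC11, Tak11, BJL19]. The Fisher–Rao (FR) metric has an explicit exponential map [Eri87, CO91], and at fixed mean it is the affine-invariant geometry of positive-definite matrices [Bha07].

Unbalanced transport combines displacement and growth in the Wasserstein–Fisher–Rao, or Hellinger–Kantorovich, metric [KMV16, CPSV18, LMS18]. Its geodesics need not stay Gaussian [Pey25, Remark 11.18], so a Gaussian model has to use the metric induced on the Gaussian family. This induced metric arises both from gradient flows [LMTZ25] and as the second variation of static Kullback–Leibler unbalanced optimal transport (KL-UOT) [YZ26b].

To our knowledge, its geodesics, distance and completion have not been determined. Standard tools do not apply directly. The metric is incomplete and has curvature of both signs. Moreover, the two limiting geometries owe their uniqueness theorems to different mechanisms: BW is convex along arithmetic means of covariances, and FR along geometric means. We show that both the explicit structure and the convexity persist at every intermediate penalty.

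### 1.1. Related work and positioning

Our starting point is Section 4 of Yang and Zhang [YZ26b]. They derive the BW–FR parallel-sum tensor and its cone representation, and they leave the completion open in Remark 4.6. The inverse of their tensor is the reduced Onsager operator of Liero, Mielke, Tse and Zhu [LMTZ25, (1.4)], with $\alpha=1$ and $\beta=1/\mathfrak r$. The subject of the latter paper is the entropy gradient flow. Khesin, Modin and Volk [KMV23] describe Gaussian geodesics for a simpler model with spatially uniform growth, whose shape metric remains BW. The closed form of the static Gaussian cost is due to Janati [Jan21] for equal penalties and to [YZ26a] in general.

Several ideas below are borrowed. Our quotient is modeled on purification in quantum information [Uhl76]. The Bures metric of bosonic Gaussian states has a closely related form [BBP15], and Ruan [Rua20] used purifications to study its geodesic distance for one-mode states. Eriksen [Eri87] solved the FR geodesic equation by a matrix exponential, which Kobayashi [Kob23] explained through a submersion and a finite Toda system. We use a periodic version of that construction, following the factorization method of [RS79]. The reflection argument in Theorem 3.2 is that of Kleiner's isotropy lemma [Kle90], and the geometric mean of nonsymmetric matrices goes back to Drury [Dru15].

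### 1.2. Problem and contributions

Let $\mathcal G_d^1$ be the manifold of nondegenerate Gaussian probabilities $\mathcal N(m,\Sigma)$ on $\mathbb R^d$, which we call *shapes*. Let $\mathcal G_d^+=\{a\mu:a>0,\ \mu\in\mathcal G_d^1\}$. For marginal penalties $\tau_0,\tau_1>0$, put $\mathfrak r=\tau_0\tau_1/[2(\tau_0+\tau_1)]$. In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$, the shape metric and the finite-mass metric are

$$
g=\dot m^\top(I+\Sigma/\mathfrak r)^{-1}\dot m+\sum_{j,k}\frac{\dot\Sigma_{jk}^2}{2(\sigma_j+\sigma_k)+2\sigma_j\sigma_k/\mathfrak r},
\qquad
g^{\rm U}=\mathfrak r\,\frac{\dot a^2}{a}+a\,g .
\tag{1.1}
$$

We write $\mathsf D$ and $\mathsf D_+$ for their geodesic distances. The following results hold for every $\mathfrak r>0$.

(i) *Completion and distance.* The completion of $\mathcal G_d^1$ consists of all Gaussians, singular ones included. Shortest paths between nondegenerate shapes exist and stay nondegenerate. For equal means,

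$$
\mathsf D^2=2\mathfrak r\min_{O\in O(d)}\sum_{j=1}^d\operatorname{arcosh}^2 s_j\big(C_0C_1-S_0OS_1\big),
\qquad
C_i=\Big(I+\frac{\Sigma_i}{2\mathfrak r}\Big)^{1/2},\quad S_i=\Big(\frac{\Sigma_i}{2\mathfrak r}\Big)^{1/2},
\tag{1.2}
$$

where $s_j(\cdot)$ are the singular values.

(ii) *Exact geodesics.* We give an explicit formula for the exponential map in every dimension and for every initial velocity.

(iii) *Convexity and uniqueness.* At fixed mean, $\mathsf D^2$ is jointly convex along the curves

$$
\Sigma_s=(\Sigma_0+2\mathfrak rI)\,\#_s\,(\Sigma_1+2\mathfrak rI)-2\mathfrak rI,
\qquad A\#_sB=A(A^{-1}B)^s .
\tag{1.3}
$$

It is strongly convex in each argument, with a universal modulus. Hence any two covariances are joined by exactly one geodesic, and any finite family has exactly one barycenter. The same conclusions hold for arbitrary means when $d=1$. For arbitrary means and any $d$, the minimizing geodesic is unique when $\mathsf D\le\pi\sqrt{\mathfrak r}$.

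(iv) *Computation.* At fixed mean, the equal-penalty KL-UOT cost is also jointly convex along (1.3). Chains of $k$ such costs approximate $\mathsf D^2$ within $\mathsf D^4/(12\mathfrak rk^2)$.

The curves (1.3) tend to arithmetic interpolation as $\mathfrak r\to\infty$ and to geometric interpolation as $\mathfrak r\to0$. Thus (iii) connects the two classical convexity mechanisms.

Section 2 derives the geodesic equations and a noncollapse estimate. Section 3 constructs the quotient, and Section 4 integrates the geodesic flow. Section 5 proves convexity and uniqueness, and Section 6 treats barycenters and KL-UOT chains. The second-variation calculation is in Appendix A.

## 2. Geodesic equations and noncollapse

The dilation $(m,\Sigma)\mapsto(m/\sqrt{\mathfrak r},\Sigma/\mathfrak r)$ reduces (1.1) to $\mathfrak r=1$ and divides distances by $\sqrt{\mathfrak r}$. **From now on $\mathfrak r=1$.**

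### 2.1. Momenta and first variation

For real $d\times d$ matrices, write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. Set

$$
X=I+\Sigma,\qquad R=(X+I)^{-1},\qquad \mathcal KU=XUX-U .
$$

In an eigenbasis of $X$, with eigenvalues $x_j>1$, the operator $\mathcal K$ multiplies the $(j,k)$ entry by $x_jx_k-1$. It is self-adjoint, positive definite, and commutes with transposition. Define the momenta $p\in\mathbb R^d$ and $\Pi=\Pi^\top$ of a curve by

$$
\dot m=Xp,\qquad \dot X=\mathcal K\Pi .
\tag{2.1}
$$

The squared $g$-speed is then $L=p^\top Xp+\frac12\langle\Pi,\mathcal K\Pi\rangle$.

For a two-parameter family $c(s,t)$ of shapes, a dot denotes $\partial_t$ and a prime denotes $\partial_s$. Put $h=m'$ and $H=X'$. The function $L$ is the maximum over $(p,\Pi)$ of $2p^\top\dot m+\langle\Pi,\dot X\rangle-p^\top Xp-\frac12\langle\Pi,\mathcal K\Pi\rangle$. Therefore

$$
L'=\Lambda(h,H):=2p^\top\dot h+\langle\Pi,\dot H\rangle-\langle\Pi X\Pi+pp^\top,H\rangle .
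\tag{2.2}
$$

Geodesics are the solutions of (2.1) with

$$
\dot p=0,\qquad \dot\Pi=-\Pi X\Pi-pp^\top .
\tag{2.3}
$$

They are not assumed to be minimizing, and segments are parametrized on $[0,1]$. Along a geodesic segment,

$$
m(1)-m(0)=\Big(\int_0^1X\,dt\Big)p .
\tag{2.4}
$$

In particular, a geodesic whose endpoints have equal means has $p=0$ and constant mean.

### 2.2. The shifted Fisher–Rao metric

Let $\mathfrak f$ be the FR metric of $\mathcal N(m,\Sigma+2I)$:

$$
|(h,H)|_{\mathfrak f}^2=h^\top Rh+\tfrac12\operatorname{tr}(RHRH).
$$

Its geodesic equations are

$$
m''=HRh,\qquad X''=HRH-hh^\top .
\tag{2.5}
$$

Comparing coefficients in an eigenbasis gives

$$
\mathfrak f\le g\le\Big(1+\frac{2}{\lambda_{\min}(\Sigma)}\Big)\mathfrak f .
\tag{2.6}
$$

**Lemma 2.1 (Covariance noncollapse).** *The function $\Psi=\log\det(I+2\Sigma^{-1})$ is convex along $g$-geodesics. Geodesic segments of bounded length with endpoints in a compact subset of $\mathcal G_d^1$ remain in a compact subset of $\mathcal G_d^1$.*

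*Proof.* Since $\Psi=\log\det(X+I)-\log\det(X-I)$, equations (2.1) and (2.3) give

$$
\dot\Psi=-2\operatorname{tr}\Pi,\qquad \ddot\Psi=2\operatorname{tr}(\Pi X\Pi)+2|p|^2\ge0 .
\tag{2.7}
$$

Thus $\Psi$ is bounded by its endpoint values, which bounds $\lambda_{\min}(\Sigma)$ from below. By (2.6) the $\mathfrak f$-lengths are bounded. The FR manifold of all nondegenerate Gaussians is homogeneous, hence complete, so $m$ and $\Sigma$ stay bounded. ∎

## 3. Quotient structure and completion

### 3.1. A homogeneous lift

Let $J=\operatorname{diag}(I_d,-I_d)$ and define

$$
\mathcal P=\{P\in\mathbb S_{++}^{2d}:PJP=J\},\qquad
\mathcal E=\mathbb R^{2d}\times\mathcal P,\qquad
\hat g=\dot z^\top P^{-1}\dot z+\tfrac14\operatorname{tr}\big[(P^{-1}\dot P)^2\big].
$$

The set $\mathcal P$ is the symmetric space $O(d,d)/(O(d)\times O(d))$. It is the fixed-point set of the isometric involution $P\mapsto JP^{-1}J$ of the affine-invariant cone. It is therefore totally geodesic, and the orthogonal projection onto its tangent space at $P$ is

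$$
U\longmapsto\tfrac12(U-PJUJP).
\tag{3.1}
$$

The maps $(z,P)\mapsto(Az+b,APA^\top)$ with $AJA^\top=J$ are isometries of $\mathcal E$. They act transitively, as one sees by taking $A=P^{1/2}$, so $\mathcal E$ is complete. Let $\Gamma$ be the subgroup of Euclidean motions of the last $d$ coordinates. Using blocks of size $d$, set

$$
\operatorname{pr}(z,P)=\mathcal N(z_1,P_{11}-I).
$$

Write $\overline{\mathcal G}$ for the set of Gaussian probabilities with $\Sigma\succeq0$.

**Lemma 3.1.**

(a) *The map $\operatorname{pr}$ sends $\mathcal E$ onto $\overline{\mathcal G}$, and its fibers are the $\Gamma$-orbits.*

(b) *A point is fixed by a nontrivial element of $\Gamma$ if and only if its image is singular.*

(c) *Over $\mathcal G_d^1$, the map $\operatorname{pr}$ is a Riemannian submersion onto $g$. The horizontal lift of (2.1) is*

$$
\dot z=Pv,\qquad \dot P=P\hat\Pi P-\hat\Pi,\qquad v=\binom p0,\quad \hat\Pi=\begin{pmatrix}\Pi&0\\0&0\end{pmatrix}.
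\tag{3.2}
$$

*Proof.* (a) A positive-definite $P$ belongs to $\mathcal P$ exactly when $\log P$ has zero diagonal blocks. Write its upper off-diagonal block as $\Theta O$, with $\Theta\succeq0$ and $O$ orthogonal. Then

$$
P=\begin{pmatrix}X&YO\\O^\top Y&O^\top XO\end{pmatrix},\qquad X=\cosh\Theta,\quad Y=(X^2-I)^{1/2}.
\tag{3.3}
$$

The group $\Gamma$ changes $O$ and $z_2$ arbitrarily and preserves $X$ and $z_1$.

(b) Suppose $\Sigma$ is singular, and choose a unit vector $e$ with $YOe=0$. Then $O^\top XOe=e$, so the reflection in the hyperplane through $z_2$ normal to $e$ fixes $(z,P)$. Conversely, a motion with linear part $U$ that fixes $(z,P)$ satisfies $YOU^\top=YO$. If $Y$ is invertible, then $U=I$ and the motion is trivial.

(c) By (3.1), the vector (3.2) is the $\hat g$-gradient of $p^\top z_1+\frac12\langle\Pi,P_{11}\rangle$. It projects to $(Xp,\mathcal K\Pi)$, which is the $g$-gradient of $p^\top m+\frac12\langle\Pi,X\rangle$. Thus gradients of pulled-back coordinate functions project to their gradients, which is the submersion property. ∎

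### 3.2. Shortest paths and the distance formula

**Theorem 3.2 (Completion and attainment).** *The metric completion of $(\mathcal G_d^1,\mathsf D)$ is $\overline{\mathcal G}$, and*

$$
\mathsf D(\mu_0,\mu_1)=\operatorname{dist}_{\hat g}\big(\operatorname{pr}^{-1}\mu_0,\operatorname{pr}^{-1}\mu_1\big).
\tag{3.4}
$$

*Its topology is that of the parameters $(m,\Sigma)$, and its closed balls are compact. Any two nondegenerate shapes are joined by a shortest path, and every such path lies in $\mathcal G_d^1$.*

*Proof. Step 1: the orbit metric.* Denote the right side of (3.4) by $\overline{\mathsf D}$. The fibers are closed orbits of a group of isometries in a complete manifold. Hence the distance from a point of one fiber to another fiber is attained and does not depend on the point. It follows that $\overline{\mathsf D}$ is a metric whose closed balls are images of closed balls of $\mathcal E$. They are therefore compact in the parameter topology. The section $z_2=0$, $O=I$ is continuous, so the two topologies agree. In particular, $\overline{\mathcal G}$ is complete and $\mathcal G_d^1$ is dense in it.

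*Step 2: exclusion of singular shapes.* Let $\hat c$ be a shortest geodesic between the fibers of $\mu_0,\mu_1\in\mathcal G_d^1$. Suppose a nontrivial $\gamma\in\Gamma$ fixes $\hat c(t_0)$, where $0<t_0<1$. Follow $\hat c$ until $t_0$ and $\gamma\hat c$ afterwards. This is again a shortest path between the fibers, so it is a geodesic and coincides with $\hat c$. Thus $\gamma$ fixes $\hat c(1)$, contrary to Lemma 3.1(b).

Hence $\hat c$ projects into $\mathcal G_d^1$, and $\mathsf D\le\overline{\mathsf D}$. Horizontal lifting preserves length and gives the reverse inequality, so the projection of $\hat c$ is minimizing.

Finally, let $\nu$ lie on a shortest path from $\mu_0$ to $\mu_1$ in $\overline{\mathcal G}$. Joining a point above $\nu$ to the two fibers produces a shortest geodesic as above. Therefore $\nu$ is nondegenerate. ∎

With $\varrho=2\sqrt a$ one has $g^{\rm U}=d\varrho^2+\varrho^2g/4$ [YZ26b, Theorem 4.5]. The standard description of metric cones [BH99, Chapter I.5] now answers the completion question of [YZ26b].

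**Corollary 3.3.** *The completion of $\mathcal G_d^+$ consists of the measures $a\mu$ with $a\ge0$ and $\mu\in\overline{\mathcal G}$, and*

$$
\mathsf D_+^2(a_0\mu_0,a_1\mu_1)=4\Big[a_0+a_1-2\sqrt{a_0a_1}\cos\min\{\tfrac12\mathsf D(\mu_0,\mu_1),\pi\}\Big].
$$

*For positive masses and $\mathsf D<2\pi$, shortest paths correspond bijectively to shortest paths of shapes. For $\mathsf D\ge2\pi$, the only shortest path runs radially through the zero measure.*

**Theorem 3.4 (Hyperbolic Procrustes formula).** *If $\mu_0,\mu_1\in\overline{\mathcal G}$ have equal means, then (1.2) holds.*

*Proof.* Let $P_i$ be the matrix (3.3) for $\mu_i$ with $O=I$. Then

$$
P_i^{\pm1/2}=\begin{pmatrix}C_i&\pm S_i\\\pm S_i&C_i\end{pmatrix}.
$$

Freezing $z$ does not increase the length of a path in $\mathcal E$. By (3.4) and the formula for the affine-invariant distance,

$$
\mathsf D^2=\min_{O\in O(d)}\tfrac14\|\log(AA^\top)\|_F^2,\qquad A=P_0^{-1/2}\operatorname{diag}(I,O)\,P_1^{1/2}.
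$$

Here $A_{11}=C_0C_1-S_0OS_1$. Since $AJA^\top=J$, we have $AA^\top\in\mathcal P$ and $(AA^\top)_{11}=2A_{11}A_{11}^\top-I$. The matrix $\Theta$ attached to $AA^\top$ in (3.3) therefore has eigenvalues $2\operatorname{arcosh}s_j(A_{11})$. The identity $\|\log(AA^\top)\|_F^2=2\operatorname{tr}\Theta^2$ completes the proof. ∎

## 4. Exact geodesics

Fix an initial shape $(m_0,X_0)$ and initial momenta $(p,\Pi)$. With $Y_0=(X_0^2-I)^{1/2}$, set

$$
P_0=\begin{pmatrix}X_0&Y_0\\Y_0&X_0\end{pmatrix},\qquad
M=\begin{pmatrix}X_0\Pi-\Pi X_0&\Pi Y_0\\Y_0\Pi&0\end{pmatrix},\qquad
v=\binom p0 .
$$

Consider the Hilbert sum $\bigoplus_{k\in\mathbb Z}E_k$, where $E_k=\mathbb R^{2d}$ for even $k$ and $E_k=\mathbb R$ for odd $k$. Define a block tridiagonal operator $\mathcal T_0$ and a block diagonal operator $\mathcal D_0$ by the following entries.

| | $(\mathcal T_0)_{k,k-1}$ | $(\mathcal T_0)_{k,k}$ | $(\mathcal T_0)_{k,k+1}$ | $(\mathcal D_0)_{k,k}$ |
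|---|---|---|---|---|
| $k$ even | $P_0v$ | $M$ | $v$ | $P_0$ |
| $k$ odd | $v^\top P_0^{-1}$ | $0$ | $v^\top$ | $1$ |

**Theorem 4.1 (Exponential map).** *The operator $e^{t\mathcal T_0}\mathcal D_0$ is symmetric and uniformly positive definite for each $t$. Let $\mathcal Q(t)$ be the inverse of its compression to the indices $k\le0$. The geodesic with the given initial data is*

$$
X(t)=\big[\mathcal Q_{0,0}(t)\big]_{11},\qquad
m(t)=m_0-\big[\mathcal Q_{0,0}(t)^{-1}\mathcal Q_{0,-1}(t)\big]_1 .
\tag{4.1}
$$

*If $p=0$, the mean is constant and*

$$
X(t)=\begin{pmatrix}I&0\end{pmatrix}e^{tM}\binom{X_0}{Y_0}.
\tag{4.2}
$$

*The maximal interval of existence is the component of $0$ in $\{t:X(t)\succ I\}$.*

*Proof. Step 1: the lifted equation.* Let $(z(t),P(t))$, $t\in\mathbb R$, be the geodesic of $\mathcal E$ starting from $((m_0,0),P_0)$ with velocity (3.2). A geodesic that starts horizontally stays horizontal and projects to a geodesic [ONe67]. This applies as long as $P_{11}\succ I$. Note that $\dot P(0)P_0^{-1}=M$.

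The Euler–Lagrange equation in $z$ gives $\dot z=Pv$ with $v$ constant. Using (3.1) and $Jv=v$, the equation in $P$ is $\ddot P-\dot PP^{-1}\dot P=vv^\top-Pvv^\top P$. Equivalently,

$$
\frac{d}{dt}(\dot PP^{-1})=vv^\top P^{-1}-Pvv^\top .
\tag{4.3}
$$

If $p=0$, then $P(t)=e^{tM}P_0$, which is (4.2).

*Step 2: a Lax equation.* Let $\mathcal D(t)$ have diagonal blocks $P(t)$ at even indices and $1$ at odd indices. Let $\mathcal V$ be the constant subdiagonal operator with $\mathcal V_{k,k-1}=v$ for even $k$ and $\mathcal V_{k,k-1}=v^\top$ for odd $k$. Put

$$
\mathcal B=\mathcal D\mathcal V\mathcal D^{-1},\qquad
\mathcal T=\mathcal B+\dot{\mathcal D}\mathcal D^{-1}+\mathcal V^\top .
$$

Then $\mathcal T(0)=\mathcal T_0$ and $\dot{\mathcal B}=[\dot{\mathcal D}\mathcal D^{-1},\mathcal B]$.

The commutator $[\mathcal V^\top,\mathcal B]$ is block diagonal. Its even blocks equal the right side of (4.3). Its odd entries are $v^\top Pv-v^\top P^{-1}v$, and these vanish because $P^{-1}=JPJ$ and $Jv=v$. Hence $\dot{\mathcal T}=[\mathcal T,\mathcal B]$.

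*Step 3: factorization.* Solve $\dot{\mathcal L}=\mathcal L\mathcal B$ with $\mathcal L(0)=I$. Both $\mathcal L$ and its inverse are bounded and lower triangular with identity diagonal blocks. Moreover,

$$
\mathcal L_{0,-1}(t)=\int_0^tP(t')v\,dt'=z(t)-z(0).
$$

The Lax equation gives $\mathcal L\mathcal T\mathcal L^{-1}=\mathcal T_0$. Therefore $\mathcal W=\mathcal L\mathcal D\mathcal L^\top$ satisfies

$$
\dot{\mathcal W}=\mathcal L(\mathcal B\mathcal D+\dot{\mathcal D}+\mathcal V^\top\mathcal D)\mathcal L^\top=\mathcal T_0\mathcal W .
$$

Thus $\mathcal L\mathcal D\mathcal L^\top=e^{t\mathcal T_0}\mathcal D_0$, which proves positivity. By triangularity, the factorization survives compression to $k\le0$. Inverting it gives

$$
\mathcal Q_{0,0}=P^{-1},\qquad \mathcal Q_{0,-1}=-P^{-1}\big(z(t)-z(0)\big).
$$

Since $(P^{-1})_{11}=P_{11}$, formula (4.1) follows. ∎

**Remark 4.2.** The operator $\mathcal T_0$ has period two. In Fourier variables, (4.1) is the spectral factorization of the exponential of one $(2d+1)\times(2d+1)$ matrix function on the circle. Moving means already lead to elliptic functions when $d=1$, where a geodesic of speed $\ell$ satisfies $\dot X^2=2(X^2-1)(\ell^2-p^2X)$.

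## 5. Hidden convexity and uniqueness

### 5.1. Convexity of the action

The main estimate differentiates the $g$-action along geodesics of the other metric $\mathfrak f$.

**Proposition 5.1 (Second variation).** *Let $c(s,t)$ be a smooth family in $\mathcal G_d^1$ such that each curve $s\mapsto c(s,t)$ is an $\mathfrak f$-geodesic. Put $N=|c'|_{\mathfrak f}$. Then, for every $s$ and almost every $t$,*

$$
L''\ \ge\ \dot N^2-(p^\top Xp)(h^\top Rh)+(p^\top h)^2 .
\tag{5.1}
$$

*Proof.* See Appendix A. ∎

From now on, $\mathcal M$ denotes either of the following manifolds:

- the shapes in $\mathcal G_d^1$ with a prescribed mean, for any $d$;
- the whole univariate manifold $\mathcal G_1^1$.

By (2.4), every $g$-geodesic with endpoints in $\mathcal M$ lies in $\mathcal M$.

Also, $(\mathcal M,\mathfrak f)$ is an open convex subset of a Hadamard manifold. In the first case its geodesics are the curves (1.3), which stay in $\mathcal M$ by monotonicity of the geometric mean [Bha07]. In the second case it is a horoball of the hyperbolic plane. Thus $\mathfrak f$-geodesics in $\mathcal M$ exist, are unique, and depend smoothly on their endpoints. We denote their length by $\delta$.

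For families in $\mathcal M$, inequality (5.1) gives

$$
L''\ge\dot N^2 .
\tag{5.2}
$$

Indeed, $h=0$ in the first case. In the second case the last two terms of (5.1) sum to $p^2h^2/(X+1)\ge0$.

**Theorem 5.2 (Joint convexity).** *If $(\mu_s)$ and $(\nu_s)$ are $\mathfrak f$-geodesics in $\mathcal M$, then for $0\le s\le1$,*

$$
\mathsf D^2(\mu_s,\nu_s)\le(1-s)\mathsf D^2(\mu_0,\nu_0)+s\,\mathsf D^2(\mu_1,\nu_1)
-\frac{s(1-s)}2\big(\delta(\mu_0,\mu_1)-\delta(\nu_0,\nu_1)\big)^2 .
$$

*Proof.* For $j=0,1$, let $c_j$ be a minimizing $g$-geodesic from $\mu_j$ to $\nu_j$, which exists by Theorem 3.2. Let $s\mapsto c(s,t)$ be the $\mathfrak f$-geodesic from $c_0(t)$ to $c_1(t)$. Then $N(t)=\delta(c_0(t),c_1(t))$ is independent of $s$. By (5.2), the action $E(s)=\int_0^1L\,dt$ satisfies

$$
E''(s)\ge\int_0^1\dot N^2\,dt\ge\big(N(1)-N(0)\big)^2 .
\tag{5.3}
$$

Finally, $\mathsf D^2(\mu_s,\nu_s)\le E(s)$, with equality at $s=0$ and $s=1$. ∎

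### 5.2. Uniqueness of geodesics

**Theorem 5.3 (Uniqueness).**

(a) *Any two points of $\mathcal M$ are joined by exactly one $g$-geodesic, and it is minimizing. For each $\mu\in\mathcal M$, the map $\exp_\mu$ is a real-analytic diffeomorphism from its domain in $T_\mu\mathcal M$ onto $\mathcal M$.*

(b) *In every dimension, two arbitrary shapes are joined by at most one $g$-geodesic of length at most $\pi$.*

*Proof. Step 1: absence of conjugate points.* Consider a Jacobi field that vanishes at both ends of a nonconstant geodesic of length $\ell$. Extend it to a variation by $\mathfrak f$-geodesics. Then $E''(0)=0$ and $N(0)=N(1)=0$. Within $\mathcal M$, inequality (5.2) forces $N\equiv0$.

In general, $h^\top Rh\le N^2$ and $p^\top Xp\le\ell^2$. The second inequality is an equality only when $\Pi=0$. This happens at most once, because $\operatorname{tr}\Pi$ is strictly decreasing by (2.7). If $\ell\le\pi$ and $N\not\equiv0$, then (5.1) and the Poincaré inequality on $[0,1]$ give

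$$
0=E''(0)>\int_0^1(\dot N^2-\pi^2N^2)\,dt\ge0,
$$

a contradiction. Hence the exponential map of $\mathcal M$ is a local diffeomorphism on its whole domain. That of $\mathcal G_d^1$ is a local diffeomorphism at every vector of its domain with length at most $\pi$.

*Step 2: proof of (a).* Interpolate two geodesics with the same endpoints as in the proof of Theorem 5.2. Both are critical points of the action, so $E'(0)=E'(1)=0$. The first inequality in (5.3) does not require minimality, and it gives $\dot N=0$. Since $N(0)=0$, the geodesics coincide. Theorem 3.2 provides existence and minimality. Thus $\exp_\mu$ is a bijective local diffeomorphism, and it is analytic because $g$ is.

*Step 3: proof of (b).* Let $\mu_i=\mathcal N(m_i,\Sigma_i)$ and $\Delta=m_1-m_0$. Suppose that $\exp_{\mu_0}V=\mu_1$ with $|V|_g\le\pi$. We shrink the displacement of the mean by setting

$$
\nu_s=\mathcal N(m_0+s\Delta,\Sigma_1),\qquad 0\le s\le1 .
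$$

By Step 1, near $s=1$ there is a smooth solution of $\exp_{\mu_0}V(s)=\nu_s$ with $V(1)=V$. On any interval $(s_0,1]\subset(0,1]$ where it exists, (2.2) and (2.4) give

$$
\frac d{ds}|V(s)|_g^2=2p(s)^\top\Delta=\frac2s\,p(s)^\top\Big(\int_0^1X(s,t)\,dt\Big)p(s)\ge0 .
$$

Therefore $|V(s)|_g\le\pi$. By Lemma 2.1, every cluster point of $V(s)$ as $s\downarrow s_0$ lies in the domain of $\exp_{\mu_0}$. Step 1 applies there, so the solution continues to $s=0$.

At $s=0$ the means agree, and part (a) determines $V(0)$ independently of $V$. Two lifts of a path through a local diffeomorphism that agree at one point agree everywhere. Hence $V$ is unique. ∎

Combining Theorems 3.2 and 5.3 with Corollary 3.3 gives the finite-mass statement.

**Corollary 5.4.** *Two measures $a_0\mu_0,a_1\mu_1\in\mathcal G_d^+$ are joined by a unique shortest path in the completion if their means agree, if $d=1$, or if $\mathsf D_+^2\le4(a_0+a_1)$.*

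## 6. Barycenters and KL-UOT chains

### 6.1. Existence, uniqueness, and stability

For inputs $\mu_1,\dots,\mu_n\in\mathcal G_d^1$ and positive weights $\lambda_i$ with sum one, set

$$
\mathsf F(\nu)=\sum_{i=1}^n\lambda_i\,\mathsf D^2(\mu_i,\nu).
$$

On $\mathcal M$, write $\log_\nu=\exp_\nu^{-1}$.

**Theorem 6.1 (Barycenters at every penalty).** *The functional $\mathsf F$ attains its minimum on $\overline{\mathcal G}$, and all its minimizers are nondegenerate. If the inputs belong to $\mathcal M$, then the minimizer $\nu_*$ is unique and belongs to $\mathcal M$. In that case, every $\nu=\mathcal N(m,\Sigma)\in\mathcal M$ satisfies*

$$
\mathsf F(\nu)-\mathsf F(\nu_*)\ge\tfrac12\delta^2(\nu,\nu_*),
\tag{6.1}
$$

$$
\delta(\nu,\nu_*)\le2\Big(1+\frac2{\lambda_{\min}(\Sigma)}\Big)^{1/2}\Big|\sum_i\lambda_i\log_\nu\mu_i\Big|_g .
\tag{6.2}
$$

*In particular, $\nu_*$ is the only stationary point of $\mathsf F$ on $\mathcal M$.*

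*Proof. Step 1: attainment and nondegeneracy.* A minimizer exists because closed balls are compact. Choose a point $\hat\nu$ above it, and choose shortest geodesics from $\hat\nu$ to the input fibers. Denote their endpoints by $\hat\mu_i$ and their initial velocities by $V_i$.

The function $\sum_i\lambda_i\operatorname{dist}_{\hat g}^2(\cdot,\hat\mu_i)$ dominates $\mathsf F\circ\operatorname{pr}$ and equals it at $\hat\nu$. It is therefore minimal at $\hat\nu$, and the first variation formula gives $\sum_i\lambda_iV_i=0$. This holds for every choice of the geodesics.

If $\gamma\in\Gamma$ fixes $\hat\nu$, we may replace the first geodesic by its image under $\gamma$. It follows that $d\gamma(V_1)=V_1$, so $\gamma$ fixes $\hat\mu_1$. By Lemma 3.1(b), $\gamma$ is trivial and the minimizer is nondegenerate.

*Step 2: uniqueness and estimates.* Suppose the inputs share a mean and $\nu$ has a different one. Freezing the mean along each minimizing geodesic from $\mu_i$ to $\nu$ strictly shortens it. Hence every minimizer belongs to $\mathcal M$.

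Let $(\nu_s)$ be the $\mathfrak f$-geodesic from a minimizer $\nu_*$ to $\nu\in\mathcal M$, and put $\varphi(s)=\mathsf F(\nu_s)$. Theorem 5.3 shows that $\varphi$ is smooth, and $\varphi'(0)=0$. Theorem 5.2, applied with one curve constant, gives $\varphi''\ge\delta^2(\nu,\nu_*)$. This proves (6.1) and uniqueness.

It also gives $\varphi'(1)\ge\delta^2(\nu,\nu_*)$. The $g$-gradient of $\mathsf F$ at $\nu$ is $-2\sum_i\lambda_i\log_\nu\mu_i$, so Cauchy–Schwarz and (2.6) yield (6.2). ∎

**Remark 6.2.** On diagonal covariances, the coordinates $\theta_j=\operatorname{arsinh}\sqrt{\sigma_j/2}$ turn $g$ into $2\sum_j\dot\theta_j^2$. This submanifold is totally geodesic by (2.3). By Theorems 5.3 and 6.1, geodesics and barycenters of commuting covariances are obtained by averaging these coordinates.

### 6.2. A geodesically convex program

The penalties $\tau_0=\tau_1=4$ correspond to $\mathfrak r=1$. The associated normalized KL-UOT cost is

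$$
\mathsf A(\mu_0,\mu_1)=\inf_{\rho_0,\rho_1}\big\{W_2^2(\rho_0,\rho_1)+4\operatorname{KL}(\rho_0\mid\mu_0)+4\operatorname{KL}(\rho_1\mid\mu_1)\big\},
$$

where the infimum is over probability measures. Throughout this subsection, all shapes are nondegenerate and have the same mean. Put $Z_i=S_iC_i^{-1}$, so that $Z_i^2=I-C_i^{-2}$. We first rewrite the known closed form of $\mathsf A$ in the variables of (1.2).

**Lemma 6.3.** *One has*

$$
\mathsf A(\mu_0,\mu_1)=4\min_O\log\det(C_0C_1-S_0OS_1),
\tag{6.3}
$$

*whether the minimum is taken over orthogonal matrices or over all contractions.*

*Proof.* By [YZ26b, Theorem 2.1 and Appendix A], the optimal $\rho_i$ are Gaussian with the common mean. Their covariances $Q_i$ and their optimal transport map $T\succ0$ satisfy

$$
Q_1=TQ_0T,\qquad Q_0^{-1}=\tfrac12(Z_0^{-2}-T),\qquad Q_1^{-1}=\tfrac12(Z_1^{-2}-T^{-1}),\qquad TZ_1^{-2}T=Z_0^{-2}.
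$$

The transport cost is $\operatorname{tr}[(I-T)Q_0]+\operatorname{tr}[(I-T^{-1})Q_1]$, and it cancels the trace terms of the two entropies. Hence

$$
\mathsf A=2\log\det(\Sigma_0\Sigma_1Q_0^{-1}Q_1^{-1}),\qquad Q_0^{-1}Q_1^{-1}=\tfrac14(TZ_1^{-2}-I)^2 .
$$

Let $t_j=s_j(Z_1Z_0)\in(0,1)$. The eigenvalues of $TZ_1^{-2}$ are positive and its square is $Z_0^{-2}Z_1^{-2}$, so they equal $1/t_j$. Therefore

$$
\mathsf A=4\log\Big[\det(C_0C_1)\prod_j(1-t_j)\Big].
$$

Now $C_0C_1-S_0OS_1=C_0(I-Z_0OZ_1)C_1$. For a contraction $O$, let $\beta_j$ be the eigenvalues of $OZ_1Z_0$. The function $-\log(1-e^x)$ is increasing and convex on $x<0$, so Weyl's majorant theorem [Bha97, Chapter II] gives

$$
\det(I-Z_0OZ_1)\ge\prod_j(1-|\beta_j|)\ge\prod_j(1-t_j).
$$

Equality holds for the orthogonal matrix $O$ with $OZ_1Z_0\succ0$. ∎

**Theorem 6.4 (Convex approximation).** *At fixed mean, $\mathsf A$ is jointly convex along the curves (1.3). Consequently,*

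$$
\mathsf D_k^2:=\inf\Big\{k\sum_{l=1}^k\mathsf A(\nu_{l-1},\nu_l):\ \nu_0=\mu_0,\ \nu_k=\mu_1\Big\}
$$

*is a geodesically convex problem with a closed-form objective. Its value satisfies*

$$
\mathsf D^2-\frac{\mathsf D^4}{12k^2}\le\mathsf D_k^2\le\mathsf D^2 .
$$

*Proof. Step 1: two descriptions of the constraint.* Put $G_i=C_i^2=I+\Sigma_i/2$. Let $\mathcal C$ be the set of triples $(G_0,G_1,V)$ with $G_i\succ I$ and $V=(I-Z_0OZ_1)^{-1}$ for some contraction $O$. By (6.3),

$$
\mathsf A=\min_{V:\,(G_0,G_1,V)\in\mathcal C}\big\{2\log\det G_0+2\log\det G_1-4\log\det V\big\}.
\tag{6.4}
$$

Membership in $\mathcal C$ is equivalent to

$$
\begin{pmatrix}I-G_0^{-1}&I-V^{-1}\\(I-V^{-1})^\top&I-G_1^{-1}\end{pmatrix}\succeq0 .
$$

This condition is affine in the three inverses and implies $\|I-V^{-1}\|<1$. Hence $\mathcal C$ is closed under componentwise weighted harmonic means.

Now take the Schur complement, use $(I-G_0^{-1})^{-1}=I+(G_0-I)^{-1}$, and multiply by $V^\top$ on the left and $V$ on the right. The condition becomes

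$$
(V-I)^\top(G_0-I)^{-1}(V-I)+V^\top G_1^{-1}V\preceq V+V^\top-I .
$$

This inequality implies $V+V^\top\succeq I$, and in particular invertibility of $V$. Its left side is jointly matrix convex. Thus $\mathcal C$ is also convex.

*Step 2: geometric means.* Let $A,B$ be real matrices with positive-definite symmetric parts. Then $A^{-1}B$ has no eigenvalue in $(-\infty,0]$. For $0<s<1$, the integral formula for the principal power gives

$$
A\#_sB=\int_0^1\big((1-u)A^{-1}+uB^{-1}\big)^{-1}\,\frac{\sin\pi s}{\pi}\,u^{s-1}(1-u)^{-s}\,du .
$$

This is a probability average of harmonic means. By Step 1, $\mathcal C$ is therefore closed under componentwise $\#_s$.

The nonreal eigenvalues of $A^{-1}B$ occur in conjugate pairs, so $\det(A\#_sB)=(\det A)^{1-s}(\det B)^s$. Interpolating two optimal triples in (6.4) now proves joint convexity.

*Step 3: the error bound.* For orthogonal $O$, let $\theta_j=\operatorname{arcosh}s_j(C_0C_1-S_0OS_1)$. Then

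$$
\mathsf D^2=2\min_O\sum_j\theta_j^2,\qquad \mathsf A=4\min_O\sum_j\log\cosh\theta_j .
$$

The function $u\mapsto\log\cosh\sqrt u$ is increasing and concave, vanishes at zero, and is at most $u/2$. In particular it is subadditive, and

$$
4\log\cosh(\mathsf D/\sqrt2)\le\mathsf A\le\mathsf D^2 .
$$

Equally spaced points on the geodesic give $\mathsf D_k^2\le\mathsf D^2$. For an arbitrary chain, the triangle inequality and convexity of $\log\cosh$ give

$$
k\sum_l\mathsf A(\nu_{l-1},\nu_l)\ge4k^2\log\cosh\frac{\mathsf D}{\sqrt2\,k}\ge\mathsf D^2-\frac{\mathsf D^4}{12k^2},
$$

where we used $\log\cosh x\ge x^2/2-x^4/12$. ∎

## 7. Conclusion and perspectives

The Gaussian Wasserstein–Fisher–Rao metric has an explicit completion and an explicit exponential map in every dimension. On covariances, it retains the main features of Bures–Wasserstein geometry at every penalty: a Procrustes formula, unique geodesics, joint convexity and unique barycenters. The convexity appears after shifting covariances by $2\mathfrak rI$, and the static equal-penalty cost shares it.

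Two limitations remain. First, we claim no uniqueness of geodesics when $d\ge2$, the means differ, and $\mathsf D>\pi\sqrt{\mathfrak r}$. By Corollary 3.3, only the range $\pi\sqrt{\mathfrak r}<\mathsf D<2\pi\sqrt{\mathfrak r}$ is left undecided for finite measures. Second, Theorem 6.1 concerns normalized shapes with fixed weights. Optimizing the mass, as in [YZ26b], makes the effective weights depend on the candidate, and our convexity results do not by themselves give uniqueness for that problem.

## Appendix A. Verification of the second-variation inequality

Put $q=p'$ and $\eta=\Pi'$, and define

$$
y=RHp,\qquad u=\Pi h,\qquad w=q+y-u,\qquad
\zeta=\Pi HR,\qquad \rho=ph^\top R,\qquad \Omega=\zeta+\rho .
$$

We use the symmetric bilinear form

$$
B(U,V)=\langle U,XV(X+I)\rangle=\langle U,\mathcal KV\rangle+\langle U,(X+I)V\rangle .
$$

From (2.1) and $RX=XR=I-R$ we obtain

$$
\dot h=Xq+(X+I)y,\qquad
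\dot H=\mathcal K\eta+H\Pi X+X\Pi H,\qquad
\dot R=R\Pi+\Pi R-\Pi .
\tag{A.1}
$$

The curves $t\mapsto c(s,t)$ are arbitrary, and (2.3) is not used.

*Step 1: a sum of squares.* Differentiate (2.2) in $s$ and use (A.1). This gives

$$
L''=\langle\eta,\mathcal K\eta\rangle+2q^\top Xq-\operatorname{tr}(\Pi H\Pi H)+\Lambda(m'',X'').
$$

By (2.5), the last term is $\Lambda(0,HRH)+\Lambda(0,-hh^\top)+\Lambda(HRh,0)$. For the first of these, (A.1) gives

$$
\begin{aligned}
2\operatorname{tr}(\Pi\dot HRH)&=2\langle\zeta,\mathcal K\eta\rangle+2\operatorname{tr}\big(\Pi H\Pi(I-R)H\big)+2B(\zeta,\zeta),\\
\operatorname{tr}(\Pi H\dot RH)&=2\operatorname{tr}(\Pi H\Pi RH)-\operatorname{tr}(\Pi H\Pi H),\\
\langle\Pi X\Pi+pp^\top,HRH\rangle&=B(\zeta,\zeta)+y^\top(X+I)y .
\end{aligned}
$$

For the third, it gives

$$
\begin{aligned}
p^\top\dot HRh&=\langle\rho,\mathcal K\eta\rangle+p^\top H\Pi(I-R)h+B(\rho,\zeta),\\
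p^\top H\dot Rh&=y^\top u-p^\top H\Pi(I-R)h .
\end{aligned}
$$

The three contributions are therefore

$$
\begin{aligned}
\Lambda(0,HRH)&=2\langle\zeta,\mathcal K\eta\rangle+B(\zeta,\zeta)+\operatorname{tr}(\Pi H\Pi H)-y^\top(X+I)y,\\
\Lambda(0,-hh^\top)&=u^\top Xu-2u^\top Xq-2u^\top(X+I)y+(p^\top h)^2,\\
\Lambda(HRh,0)&=2\langle\rho,\mathcal K\eta\rangle+2B(\rho,\zeta)+2y^\top u+2y^\top Xq+2y^\top(X+I)y .
\end{aligned}
$$

Adding them and using $B(\rho,\rho)=(p^\top Xp)(h^\top Rh)$ yields the identity

$$
L''=\mathcal S-(p^\top Xp)(h^\top Rh)+(p^\top h)^2,
\tag{A.2}
$$

where

$$
\mathcal S=\langle\eta+\Omega,\mathcal K(\eta+\Omega)\rangle+\langle\Omega,(X+I)\Omega\rangle+q^\top Xq+w^\top Xw+|y|^2 .
$$

*Step 2: the derivative of $N^2$.* Put $\chi=RHR$ and $b=Rh$. By (A.1),

$$
\begin{aligned}
\partial_t\,\tfrac12\operatorname{tr}(RHRH)&=\langle\chi,\mathcal K\eta\rangle+\langle\zeta,H\rangle,\\
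\partial_t(h^\top Rh)&=b^\top\big[2Xq+2(X+I)y-(X-I)u\big]\\
&=\langle\rho,H\rangle+b^\top\big[(X+I)q+(X-I)w+2y\big].
\end{aligned}
$$

Let $\alpha=\mathcal K^{-1}(\chi X-X\chi)$. This matrix is antisymmetric, so it is $\mathcal K$-orthogonal to the symmetric matrices $\eta$ and $\chi$. Moreover,

$$
H=(X+I)\chi(X+I)=\mathcal K(\chi+\alpha)+2(X+I)\chi .
\tag{A.3}
$$

Consequently,

$$
\partial_tN^2=\langle\eta+\Omega,\mathcal K(\chi+\alpha)\rangle+2\langle\Omega,(X+I)\chi\rangle+b^\top\big[(X+I)q+(X-I)w+2y\big].
$$

*Step 3: Cauchy–Schwarz.* Pairing these terms with the five squares in $\mathcal S$ gives $(\partial_tN^2)^2\le\mathcal S\,(\mathcal R_1+\mathcal R_2)$, where

$$
\begin{aligned}
\mathcal R_1&=\langle\chi,\mathcal K\chi\rangle+\langle\alpha,\mathcal K\alpha\rangle+4\langle\chi,(X+I)\chi\rangle,\\
\mathcal R_2&=b^\top\big[(X+I)^2X^{-1}+(X-I)^2X^{-1}+4I\big]b=2h^\top X^{-1}h .
\end{aligned}
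$$

Since $|x_j-x_k|\le x_jx_k-1$, we have $|\alpha_{jk}|\le|\chi_{jk}|$ in an eigenbasis of $X$. Thus $\langle\alpha,\mathcal K\alpha\rangle\le\langle\chi,\mathcal K\chi\rangle$, and (A.3) gives

$$
\mathcal R_1\le2\langle\chi,H\rangle=2\operatorname{tr}(RHRH).
$$

Also $\mathcal R_2\le4h^\top Rh$, because $X\succeq I$. Therefore $(\partial_tN^2)^2\le4N^2\mathcal S$, that is, $\dot N^2\le\mathcal S$ wherever $N>0$.

The function $N$ is locally Lipschitz, and $\dot N=0$ almost everywhere on $\{N=0\}$. Together with (A.2), this proves Proposition 5.1. ∎
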